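\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\Leak}{\mathrm{Leak}}

\title{Generalized Entropy and the Regret of Solomonoff Prediction in Bounded Binary Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Solomonoff's predictor normalizes a universal semimeasure at every step and plays a best response to the resulting forecast. We study its loss on individual binary sequences, in games with bounded loss and a continuous best response. The \emph{leak} of a string is the sum, over its prefixes, of the relative mass that normalization discards. For every universal semimeasure, we prove that the regret against any superloss process, and so against predictive complexity, is at most $o(n)$ wherever the leak is $o(n)$. On a sequence with the word frequencies and the complexity rate of a stationary source, the loss rate equals the generalized entropy in all these games if and only if the leak is $o(n)$.

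We also prove two exact thresholds, for each such game that is computable and non-trivial. If the semimeasure is normalized only on an infinite decidable set of times, the worst-case regret is sublinear if and only if that set has density zero. In particular, for every universal monotone machine, the usual predictor has linear regret against a constant prediction on some sequence. Finally, for computable nondecreasing $f$, some lower semicomputable semimeasure within $f(n)+O(1)$ bits of the universal one has sublinear regret if and only if $f$ is unbounded.
\end{abstract}

\section{Introduction}

In an online prediction game, bits are revealed one at a time, and a loss function scores the prediction made before each of them. Suppose that the bits come from a stationary ergodic source. The best achievable loss rate is then the generalized entropy of the source. Algoet \cite{Alg94} proved a general strong law of this kind. Ghosh and Nandakumar \cite{GN12} proved a Shannon-McMillan-Breiman theorem for strongly regular games. They deduced that, when such a game is mixable, its predictive complexity \cite{VW98} attains this rate almost surely.

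Here one object, the source distribution, yields an optimal strategy for every game. Predictive complexity needs no source, but it is constructed afresh for each game. It is natural to ask whether the universal semimeasure $M$ can take the place of the source, for all games at once and on an individual sequence.

For log-loss it can, by universality. For other losses, Hutter \cite{Hut03} extended Solomonoff's theorem \cite{Sol78} to bounds on the expected loss under a computable source. The forecasts of $M$ need not converge even on Martin-L\"of random sequences \cite{HM07,LH15}, although other predictors attain the optimal error rate on the random sequences of computable ergodic sources \cite{DS22,Les26}. Lattimore, Hutter and Gavane \cite{LHG11} showed that $M$ learns computable deterministic patterns in arbitrary sequences, provided that it is normalized; see \cite{BK26} for error bounds. Vovk \cite{Vov15} showed that a prediction algorithm which is optimal on a sequence for log-loss is optimal there for every computable proper mixable loss. This does not apply to $M$, whose forecasts are not computable. Forecasters that serve many losses can be designed for the purpose \cite{KLST23}. For $M$ itself, Ebtekar, Hutter and Sutherland \cite[Appendix B.5]{EHS26} observe that deterministic guessing under zero-one loss is defeated by diagonalization, and leave general regret bounds open.

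We treat binary games with bounded loss and a continuous best response, such as the square-loss game. Our results concern the mass that is discarded when $M$ is normalized, which we call the leak. There are three of them.

\begin{enumerate}
\item Let a positive lower semicomputable semimeasure be nearly optimal for log-loss on a string, and let its leak there be small. We show that its loss on that string is close to the generalized entropy of a distribution on similar strings (Theorem~\ref{main}). Consequently $M$ has sublinear regret wherever its leak is sublinear. It can have linear regret only where its normalized forecasts \emph{beat} Kolmogorov complexity in log-loss by a linear amount. The proof rests on the maximal inequalities of Sections 3 and 4.

\item On a typical sequence of a stationary source, $M$ attains the generalized entropy in all our games if and only if its leak is sublinear (Theorem~\ref{smb}). This is proved in Section 5.

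\item Fix a computable non-trivial game of our class and any universal $M$. Normalizing on an infinite decidable set of times gives sublinear worst-case regret if and only if the set has density zero (Theorem~\ref{density}). Thus no choice of universal monotone machine lets the usual predictor compete even with constant predictions. On the other hand, conceding any computable nondecreasing unbounded number of bits to $M$ is enough to obtain sublinear regret in all our games (Theorem~\ref{price}). These results make up Section 6.
\end{enumerate}

Unbounded losses and discontinuous responses are not covered. We have not optimized the exponent in Theorem~\ref{main}.

\section{Preliminaries}

Let $\Sigma=\{0,1\}$. The empty string is $\Lambda$, the prefix relation is $\sqsubseteq$, and $x_{<j}$ denotes $x_0\dots x_{j-1}$. We write $\log$ for the binary logarithm. Prefix complexity is denoted by $K$. For a computably enumerable set $E$, $K(E)$ is the least complexity of a program enumerating it. We use the coding theorem: if $W\ge0$ is lower semicomputable and $\sum_xW(x)<\infty$, then $K(x)\le-\log W(x)+O(1)$. See \cite{LV19} for this and for the basic facts on semimeasures.

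A bounded game consists of a compact space $\Gamma$ of predictions and a continuous loss $\lambda:\Sigma\times\Gamma\to[0,\infty)$. We rescale so that $\lambda\le1$.

\begin{definition}
A bounded game is \emph{strongly regular} if there is a continuous map $s:[0,1]\to\Gamma$ such that $s(q)$ minimizes $q\lambda(1,\gamma)+(1-q)\lambda(0,\gamma)$. We fix such a map and put
$$S_b(q)=\lambda(b,s(q)),\qquad \Phi(q)=qS_1(q)+(1-q)S_0(q).$$
The game is \emph{computable}, or \emph{Lipschitz}, if $S_0$ and $S_1$ are. It is \emph{non-trivial} if no prediction minimizes both $\lambda(0,\cdot)$ and $\lambda(1,\cdot)$.
\end{definition}

The term comes from \cite{GN12}. The integrability condition imposed there is automatic for bounded losses, and we do not need convexity. \emph{From now on, every game is bounded and strongly regular.} The function $\Phi$ is concave, with continuous derivative $S_1-S_0$, so it is $1$-Lipschitz.

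\begin{example}
The square-loss game has $\lambda(b,\gamma)=(b-\gamma)^2$ and $s(q)=q$. It is computable, Lipschitz and non-trivial.
\end{example}

A \emph{semimeasure} is a function $\xi:\Sigma^*\to[0,1]$ with $\xi(w)\ge\xi(w0)+\xi(w1)$. It is lower semicomputable if it is the limit of a computable nondecreasing sequence $\xi_t$ of rational-valued semimeasures. Such a semimeasure is \emph{universal} if it dominates every other one up to a constant factor. The a priori probability of any universal monotone machine is universal. Throughout, $M$ is an arbitrary universal semimeasure.

\begin{definition}
The \emph{forecast} and the \emph{leak} of $\xi$ at $w$ are
$$q_\xi(w)=\frac{\xi(w1)}{\xi(w0)+\xi(w1)},\qquad \ell_\xi(w)=1-\frac{\xi(w0)+\xi(w1)}{\xi(w)}.$$
For $x\in\Sigma^n$ with $\xi(x)>0$, put
$$\Loss(x,\xi)=\sum_{j<n}S_{x_j}(q_\xi(x_{<j})),\qquad \Leak(x,\xi)=\sum_{j<n}\ell_\xi(x_{<j}),$$
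and let $d(x,\xi)=\max\{0,-\log\xi(x)-K(x)\}$.
\end{definition}

Let $\bar\xi$ be the probability measure whose forecasts are $q_\xi$. Then
\begin{equation}\label{norm}
\bar\xi(x)=\frac{\xi(x)}{\xi(\Lambda)}\prod_{j<n}\bigl(1-\ell_\xi(x_{<j})\bigr)^{-1}\ \ge\ \xi(x)\,e^{\Leak(x,\xi)}.
\end{equation}

A distribution $Q$ on $\Sigma^n$ extends to shorter strings by summation. Its \emph{$n$-step generalized entropy} is $H_n(Q)=\sum_yQ(y)\Loss(y,Q)$, the least expected loss of any strategy.

A \emph{superloss process} is an upper semicomputable $L:\Sigma^*\to[0,\infty]$ such that $L(\Lambda)=0$ and, for each $w$, some $\gamma$ satisfies $L(wb)\ge L(w)+\lambda(b,\gamma)$ for both $b$. Any computable cumulative loss of a strategy is one. So is predictive complexity, when it exists. Taking expectations one step at a time gives
\begin{equation}\label{super}
H_n(Q)\le\sum_{y\in\Sigma^n}Q(y)L(y).
\end{equation}
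We call $\xi$ \emph{asymptotically optimal} in a game if, for every superloss process $L$,
$$\max_{x\in\Sigma^n}\bigl(\Loss(x,\xi)-L(x)\bigr)\le o(n).$$

Finally, let $B\subseteq\N$ be infinite and decidable, with $0\in B$. Put $N_B(n)=|B\cap[0,n)|$. Define $M^B(w)$ as the sum of $M(y)$ over those $y\sqsupseteq w$ whose length is the least element of $B$ not below $|w|$. To predict with $M^B$ is to normalize $M$ once per block, and to use ordinary conditioning inside the block. The usual predictor is the case $B=\N$.

The semimeasure $M^B$ is lower semicomputable, and for $x\in\Sigma^n$,
\begin{equation}\label{MB}
\Leak(x,M^B)\le N_B(n),\qquad d(x,M^B)=O(1).
\end{equation}
The first bound holds because $M^B$ leaks only at lengths in $B$. For the second, let $\nu$ place mass $2^{-K(y)}$ on the sequence $y000\dots$, for each string $y$. Then $M\ge c\nu$ for some $c>0$. Since $\nu$ is additive, $M^B(x)\ge c\nu(x)\ge c2^{-K(x)}$.

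\section{Loss of a Growing Measure}

In this section and the next, we assume $|S_b(p)-S_b(q)|\le|p-q|$. Any Lipschitz game can be rescaled to satisfy this. The constants in these two sections are absolute.

Fix $m\ge2$. A \emph{filling} is a random pair $(X,T)$, where $X\in\Sigma^m$ and $T\in[0,1]$ has a density. We think of a particle of mass that is placed on $X$ at time $T$. Put
$$P_s(w)=\Pr(w\sqsubseteq X,\ T\le s),\qquad P=P_1,\qquad q_s(w)=P_s(w1)/P_s(w).$$
We compare the forecasts at time $s$ with the final forecasts:
$$e_j(x,s)=S_{x_j}(q_s(x_{<j}))-S_{x_j}(q_1(x_{<j})),\qquad e(x,s)=\sum_{j<m}e_j(x,s).$$
Almost surely $P_T(X)>0$, so $e(X,\cdot)$ is defined and continuous on $[T,1]$.

Since $T$ carries information about $X$, the forecasts $q_T$ and $q_1$ can be far apart at a constant fraction of the prefixes of $X$. The differences in loss nevertheless cancel. The starting point is a continuous form of the telescoping argument for following the leader \cite[Section 3.2]{CBL06}.

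\begin{lemma}\label{variance}
For every filling, $\E\,e(X,T)^2\le3m$.
\end{lemma}
\begin{proof}
The function $(a_0,a_1)\mapsto(a_0+a_1)\Phi(q)$, where $q=a_1/(a_0+a_1)$, has gradient $(S_0(q),S_1(q))$. Hence, for $|v|<m$,
\begin{equation}\label{ftl}
\sum_b\int_0^sS_b(q_r(v))\,dP_r(vb)=P_s(v)\Phi(q_s(v)).
\end{equation}
Let $R(p,q)=pS_1(q)+(1-p)S_0(q)-\Phi(p)\ge0$. The Lipschitz condition gives $R(p,q)+R(q,p)\le2(p-q)^2$. By Pinsker's inequality, $R(p,q)$ is at most the relative entropy of $p$ with respect to $q$, in nats.

For $|w|\le m$ define
$$G_w(s)=\E\Bigl[\mathbf 1\{w\sqsubseteq X,\ T\le s\}\sum_{|w|\le k<m}e_k(X,T)\Bigr].$$
By (\ref{ftl}), $G_w(s)=-\sum_{v\sqsupseteq w,\,|v|<m}P_s(v)R(q_s(v),q_1(v))$. All terms have the same sign. The chain rule for relative entropy and the inequality $P_s\le P$ therefore give, for $|w|<m$,
\begin{equation}\label{G}
|G_{w0}(s)|+|G_{w1}(s)|\le|G_w(s)|\le P_s(w)\ln\frac{P(w)}{P_s(w)}.
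\end{equation}

The term $e_j(x,s)$ depends only on the first $j+1$ bits of $x$, so
$$\E\Bigl[e_j(X,T)\sum_{k>j}e_k(X,T)\Bigr]=\sum_{|w|=j}\sum_b\int e_j(wb,s)\,dG_{wb}(s).$$
Integrate by parts over $\{s:P_s(w)>0\}$. The boundary terms vanish by (\ref{G}). Moreover $|de_j(wb,s)|\le|dq_s(w)|\le dP_s(w)/P_s(w)$. So the absolute value of the last display is at most
$$\sum_{|w|=j}\int\ln\frac{P(w)}{P_s(w)}\,dP_s(w)=\sum_{|w|=j}P(w)=1.$$
Since $e_j^2\le1$, expanding the square proves the lemma.\qed
\end{proof}

We next allow the loss to be inspected at any time after the particle arrives. We use an elementary observation. If $0\le a'_b\le a_b$ for both $b$, and $a'\ne0$, then
\begin{equation}\label{ratio}
\Bigl|\frac{a'_1}{a'_0+a'_1}-\frac{a_1}{a_0+a_1}\Bigr|\le1-\frac{a'_0+a'_1}{a_0+a_1}.
\end{equation}

\begin{lemma}\label{maximal}
For every filling, $\E\sup_{s\ge T}|e(X,s)|\le4m^{2/3}$.
\end{lemma}
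\begin{proof}
Given $(X,T)$, choose $T'$ uniformly among those $s\in[T,1]$ for which $|e(X,s)|$ is within $1$ of the supremum. By continuity this set almost surely has positive length, so $T'$ has a density.

Let $\theta=m^{-1/3}$. Using an independent coin, put $\tilde T=T'$ with probability $\theta$ and $\tilde T=T$ otherwise. The filling $(X,\tilde T)$ has the same final measure $P$. Since $T'\ge T$, it satisfies $(1-\theta)P_s\le\tilde P_s\le P_s$. Thus $|\tilde e-e|\le\theta m$ by (\ref{ratio}). Lemma~\ref{variance}, applied to the new filling, gives $\theta\,\E\,\tilde e(X,T')^2\le3m$. The expected supremum is therefore at most $1+\theta m+\sqrt{3m/\theta}\le4m^{2/3}$.\qed
\end{proof}

Lastly, we allow the time of inspection to drift from one bit to the next. Let $F_j(s)=\Pr(T\le s\mid X_{<j})$. This is a continuous distribution function in $s$ and a martingale in $j$. A \emph{chain} for $(X,T)$ is a sequence $1\ge s_0\ge\dots\ge s_m\ge T$ such that
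$$F_j(s_j)-F_j(s_{j+1})\le m^{-5}\qquad(0\le j<m).$$

\begin{lemma}\label{chain}
For every filling, $\E\sup\bigl|\sum_{j<m}e_j(X,s_{j+1})\bigr|=O(m^{2/3})$, where the supremum is over all chains for $(X,T)$.
\end{lemma}
\begin{proof}
Put $\ell=m^{-5}$ and $r=\lceil\sqrt m\rceil$. We first show that, outside an event of probability at most $8/m$, every chain has an index $k$ with
\begin{equation}\label{shadow}
|F_j(s_{j+1})-F_j(s_k)|\le1/r\qquad\text{for all }j<m.
\end{equation}

For $i<m$ and $1\le a\le r$, let $c_{i,a}$ be the least point with $F_i(c_{i,a})=a/r$. It is determined by $X_{<i}$. Fix one such point $c=c_{i,a}$ and an index $k$ with $i\le k<m$. Let $[\alpha_k,\beta]$ be the interval $\{s\in[0,1]:|F_k(s)-F_k(c)|\le\ell\}$. For $k<j<m$ put
$$\alpha_j=\min\{s\in[0,1]:F_j(s)\ge F_j(\alpha_{j-1})-\ell\}.$$
Then $Y_j=F_j(\beta)-F_j(\alpha_j)$, for $k\le j<m$, is a nonnegative submartingale. It starts at most at $2\ell$, and its mean grows by at most $\ell$ in each step. By Doob's inequality, $\Pr(\max_jY_j>1/r)\le(m+1)\ell r$. There are at most $m^2r$ triples $(i,a,k)$. So, outside an event of probability at most $m^2(m+1)r^2\ell\le8/m$, all these processes stay at most $1/r$.

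Now take a chain. Let $k$ be the least index for which $[s_{k+1},s_k]$ contains some $c_{i,a}$ with $i\le k$, and let $k=m$ if there is none. If $j<k$, then $[s_k,s_j]$ contains none of the points $c_{j,a}$. Hence $F_j$ varies by at most $1/r$ on it, which gives (\ref{shadow}). If $k\le j<m$, consider the process attached to the triple $(i,a,k)$ just found. Both $s_k$ and $s_{k+1}$ lie in $[\alpha_k,\beta]$, and induction gives $s_{j+1}\ge\alpha_j$. Thus $F_j(s_k)-F_j(s_{j+1})\le Y_j\le1/r$. This proves (\ref{shadow}).

All terms of the chain are at least $T$. By (\ref{ratio}) and (\ref{shadow}),
$$\Bigl|\sum_{j<m}e_j(X,s_{j+1})\Bigr|\le\sup_{s\ge T}|e(X,s)|+\sum_{j<m}\min\Bigl\{1,\frac1{rF_j(T)}\Bigr\}.$$
Each $F_j(T)$ is uniform on $[0,1]$, so the last sum has mean $m(1+\ln r)/r=O(m^{2/3})$. The exceptional event contributes at most $8$. Lemma~\ref{maximal} completes the proof.\qed
\end{proof}

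\section{Loss of a Growing Semimeasure}

When a semimeasure is enumerated, mass can wait at a string before it moves on to an extension. We let the waiting mass leave in its order of arrival. This turns the enumeration into a filling, and a path with small leaks into a chain.

Call $\xi$ \emph{tight} on $v\in\Sigma^m$ if $\xi(v)>0$ and $\ell_\xi(v_{<j})\le m^{-5}$ for all $j<m$. A maximum over an empty set is taken to be $0$.

\begin{lemma}\label{window}
Let $\xi_0\le\dots\le\xi_\tau$ be semimeasures. There is a probability distribution $P$ on $\Sigma^m$ such that $P(v)\ge\xi_\tau(v)$ for all $v$, and
$$\sum_{v\in\Sigma^m}\ \max_{t:\ \xi_t\text{ tight on }v}\xi_t(v)\,\bigl|\Loss(v,\xi_t)-\Loss(v,P)\bigr|=O(m^{2/3}).$$
\end{lemma}
\begin{proof}
We define sets $I_w\subseteq(0,1]$ for $|w|\le m$. Each is a finite union of intervals, of total length at least $\xi_\tau(w)$. Put $I_\Lambda=(0,1]$ and $\xi_{-1}=0$. Given $I_w$, traverse it from left to right. For $t=0,\dots,\tau$, and within each $t$ for $b=0,1$, assign the next portion of length $\xi_t(wb)-\xi_{t-1}(wb)$ to $I_{wb}$. The semimeasure inequality guarantees enough room. Assign the remainder to $I_{w0}$.

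Let $T$ be uniform, and let $X$ be the string of length $m$ with $T\in I_X$. This is a filling, and its final measure $P$ dominates $\xi_\tau$.

Fix $t$ and $v$ with $\xi_t$ tight on $v$. Put $s_0=\xi_t(\Lambda)$. For $w=v_{<j}$, let $s_{j+1}$ be the least $s$ with $P_s(w)=\xi_t(w0)+\xi_t(w1)$. By construction,
\begin{equation}\label{fifo}
P_{s_{j+1}}(wb)=\xi_t(wb)\qquad(b=0,1).
\end{equation}
By induction $P_{s_j}(w)=\xi_t(w)$. Hence $s_{j+1}\le s_j$, and on the event $X=v$,
$$F_j(s_j)-F_j(s_{j+1})=\ell_{\xi_t}(w)\,\xi_t(w)/P(w)\le m^{-5}.$$
So $(s_j)$ is a chain on the event $\{X=v,\ T\le s_m\}$, which has probability $\xi_t(v)$. By (\ref{fifo}), $\sum_je_j(v,s_{j+1})=\Loss(v,\xi_t)-\Loss(v,P)$. These events are disjoint for distinct $v$, so Lemma~\ref{chain} gives the result.\qed
\end{proof}

We now combine many windows. Let $1/\epsilon\ge2$ be an integer and put $m=\epsilon^{-9}$. Cut $y\in\Sigma^n$ into $\lfloor n/m\rfloor$ consecutive windows of length $m$, followed by a remainder. A window is \emph{tight at time $t$} if $\ell_{\xi_t}(y_{<j})\le m^{-5}$ at each of its positions $j$.

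Fix a distribution $Q$ on $\Sigma^n$. The \emph{discrepancy} of a tight window at time $t$ is the absolute difference between the losses of $\xi_t$ and $Q$ in that window, divided by $m$. Other windows have discrepancy $0$. Let $D_t(y)$ be the sum of the discrepancies. It is needed only when $\xi_t(y)Q(y)>0$.

\begin{lemma}\label{tree}
For all semimeasures $\xi_0\le\dots\le\xi_\tau$ and every $Q$,
$$\sum_{y\in\Sigma^n}\max_{t\le\tau}\sqrt{\xi_t(y)Q(y)}\;e^{\epsilon D_t(y)}\le e^{O(\epsilon^2n/m)}.$$
\end{lemma}
\begin{proof}
Let $w$ be a string whose length is a multiple of $m$, with $k$ windows after it. Let $V_w(\tau)$ be the sum in the statement, restricted to $y\sqsupseteq w$ and counting only those $k$ windows. We prove by induction on $k$, for all $\tau$ simultaneously, that
\begin{equation}\label{induct}
V_w(\tau)\le(1+C\epsilon^2)^k\sqrt{\xi_\tau(w)Q(w)}
\end{equation}
for an absolute constant $C$. For $k=0$ this is the Cauchy--Schwarz inequality.

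Let $k>0$ and $\xi_\tau(w)Q(w)>0$. Apply Lemma~\ref{window} to the semimeasures $\xi_t(w\,\cdot)/\xi_\tau(w)$ to obtain $P$. Put $Q'(v)=Q(wv)/Q(w)$ and $\delta=\sum_{v\in\Sigma^m}|P(v)-Q'(v)|$. Only strings $v$ with $P(v)Q'(v)>0$ contribute to $V_w(\tau)$, and the sums over $v$ below run over these.

Call $t$ \emph{early} for $v$ if $\xi_t(wv)<\epsilon^2P(v)\xi_\tau(w)$. Let $\tau_v$ be the last early time. Let $D^*(v)\in[0,1]$ be the largest discrepancy of the window from $w$ to $wv$ at a time that is not early. Since $e^u\le1+2u$ on $[0,1]$,
$$V_w(\tau)\le\sum_v\bigl[(1+2\epsilon D^*(v))V_{wv}(\tau)+2\epsilon V_{wv}(\tau_v)\bigr],$$
where the last term is absent if no time is early. By the induction hypothesis, it suffices to show that
\begin{equation}\label{step}
\sum_v\sqrt{P(v)Q'(v)}\,\bigl(1+2\epsilon D^*(v)+2\epsilon^2\bigr)\le1+C\epsilon^2.
\end{equation}

Whenever both forecasts at $u$ are defined,
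$$P(u)\,|q_P(u)-q_{Q'}(u)|\le|P(u1)-Q'(u1)|+|P(u)-Q'(u)|.$$
Summing over $u$ gives $\sum_vP(v)|\Loss(v,P)-\Loss(v,Q')|\le2\delta m$. At a time that is not early, $P(v)\le\epsilon^{-2}\xi_t(wv)/\xi_\tau(w)$. Lemma~\ref{window} therefore yields
$$\sum_vP(v)D^*(v)\le2\delta+O(\epsilon^{-2}m^{-1/3})=2\delta+O(\epsilon).$$
We also have $\sqrt{PQ'}\le P+|P-Q'|$, and the standard bound $\sum_v\sqrt{P(v)Q'(v)}\le1-\delta^2/8$ on the Hellinger affinity. So the left side of (\ref{step}) is at most $1-\delta^2/8+6\epsilon\delta+O(\epsilon^2)$. Since $6\epsilon\delta-\delta^2/8\le72\epsilon^2$, this proves (\ref{step}). The lemma is the case $w=\Lambda$ of (\ref{induct}).\qed
\end{proof}

\section{A Shannon-McMillan-Breiman Theorem for Individual Sequences}

We now identify the loss on a single string with a generalized entropy. The device of passing from a string to the uniform distribution on an enumerable set of similar strings comes from Hammer, Romashchenko, Shen and Vereshchagin \cite{HRSV00}.

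\begin{theorem}\label{main}
Fix a bounded strongly regular game, a positive lower semicomputable semimeasure $\xi$, and $\eta>0$. There is a constant $C$ with the following property. Let $E$ be computably enumerable, let $x\in E$ have length $n\ge2$, and put
$$\Delta=\Leak(x,\xi)+d(x,\xi)+K(E)+\log n.$$
Then there is a set $A\subseteq E\cap\Sigma^n$ containing $x$, with $\log|A|\ge K(x)-C\Delta$, whose uniform distribution $Q$ satisfies
$$|\Loss(x,\xi)-H_n(Q)|\le\eta n+C\Delta.$$
If the game is computable and Lipschitz, the right side can be replaced by $Cn^{54/55}\Delta^{1/55}$, with $C$ depending only on the game and $\xi$.
\end{theorem}
\begin{proof}
First let the game be computable and Lipschitz, rescaled as in Section 3. Put
$$\kappa=\lceil-\log\xi(x)\rceil+1,\qquad z=\lfloor\Loss(x,\xi)\rfloor,\qquad l=\lceil\Leak(x,\xi)\rceil+1.$$
Let $A$ consist of those $y\in E\cap\Sigma^n$ for which some stage $t=t(y)$ satisfies
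$$\xi_t(y)>2^{-\kappa},\qquad|\Loss(y,\xi_t)-z|<2,\qquad\Leak(y,\xi_t)<l.$$
Every large $t$ works for $x$, so $x\in A$. The set $A$ can be enumerated from $n,\kappa,z,l$ and a program for $E$. Describing $x$ by its position in this enumeration gives
$$K(x)\le\log|A|+K(E)+O(\log n+\log\kappa).$$
Since $\kappa\le K(x)+d(x,\xi)+2$ and $K(x)=O(n)$, both $K(x)$ and $\kappa$ are at most $\log|A|+O(\Delta)$.

Apply Lemma~\ref{tree} with $Q$ uniform on $A$ and $\tau=\max_yt(y)$. For $Y$ distributed as $Q$, it gives
$$\E\,e^{\epsilon D_{t(Y)}(Y)}\le\sqrt{2^\kappa/|A|}\;e^{O(\epsilon^2n/m)}.$$
By Jensen's inequality, $m\,\E D_{t(Y)}(Y)=O(\epsilon n+m\Delta/\epsilon)$. Each $y\in A$ has at most $lm^5$ windows that are not tight at time $t(y)$. Hence
$$|\Loss(y,Q)-\Loss(x,\xi)|\le mD_{t(y)}(y)+lm^6+m+3.$$
Averaging over $A$, and recalling that $m=\epsilon^{-9}$, we obtain
$$|H_n(Q)-\Loss(x,\xi)|=O(\epsilon n+\epsilon^{-54}\Delta).$$
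A small fixed $\epsilon$ gives the first bound. For the second, take $1/\epsilon=\lfloor(n/\Delta)^{1/55}\rfloor$. If this number is less than $2$, the trivial bound $n$ suffices.

Now take a general game. We have $S_b(q)=\Phi(q)+(b-q)\Phi'(q)$. The Bernstein polynomials of $\Phi$ are concave and converge to it in $C^1$. Add a small positive multiple of $q(1-q)$ to one of them, and perturb the coefficients. This gives a concave polynomial $\Psi$ with rational coefficients, as close to $\Phi$ in $C^1$ as we wish. The loss $\Psi(\gamma)+(b-\gamma)\Psi'(\gamma)$ has best response $s(q)=q$. Up to an affine rescaling, it defines a computable Lipschitz game. Choose $\Psi$ so that this loss is uniformly within $\eta/3$ of $S_b(\gamma)$. Passing between the two games changes each of $\Loss(x,\xi)$ and $H_n(Q)$ by at most $\eta n/3$. Now apply the first case with $\eta/3$.\qed
\end{proof}

\begin{corollary}\label{regret}
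For a game, $\xi$ and $\eta$ as in Theorem~\ref{main}, and any superloss process $L$, there is a constant $C$ such that every $x$ of length $n\ge2$ satisfies
$$\Loss(x,\xi)\le L(x)+\eta n+C\bigl(\Leak(x,\xi)+d(x,\xi)+\log n\bigr).$$
\end{corollary}
\begin{proof}
We may assume that $L(x)\le n$. The set $E=\{y:L(y)<\lfloor L(x)\rfloor+1\}$ is computably enumerable, and $K(E)=O(\log n)$. By (\ref{super}), the distribution from Theorem~\ref{main} has $H_n(Q)\le L(x)+1$.\qed
\end{proof}

For $\xi=M$ we have $d=O(1)$. Moreover, (\ref{norm}) gives
$$\Leak(x,M)\le K(x)-\bigl(-\log\bar M(x)\bigr)+O(1).$$
So $M$ can have linear regret only on strings where the log-loss of its forecasts is linearly smaller than $K(x)$.

We turn to stationary sources. For a stationary distribution $P$, the conditional entropies $H_{1|k}=\sum_{|u|=k}P(u)\Phi(q_P(u))$ decrease to the \emph{generalized entropy} $H$ of $P$ \cite{GN12}. Let $h_k$ and $h$ be the same quantities with $\Phi$ replaced by the binary entropy function $\mathsf h$.

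\begin{definition}
A sequence $\omega$ is \emph{typical} for $P$ if every word $u$ occurs in it with limiting frequency $P(u)$, and $K(\omega_{<n})/n\to h$.
\end{definition}

If $P$ is ergodic, almost every sequence is typical, by the theorems of Birkhoff and Brudno \cite{Bru83}. If $P$ is also computable, every Martin-L\"of random sequence is typical \cite{Vyu98,Hoc09,Hoy12}.

\begin{theorem}\label{smb}
Let $\omega$ be typical for a stationary distribution $P$. Let $\xi$ be a positive lower semicomputable semimeasure with $d(\omega_{<n},\xi)=o(n)$, for instance $M$ or $M^B$. The following are equivalent.
\begin{enumerate}
\item $\Leak(\omega_{<n},\xi)=o(n)$.
\item In every bounded strongly regular game, $\Loss(\omega_{<n},\xi)/n\to H$.
\end{enumerate}
\end{theorem}
\begin{proof}
(A) Assume the first condition. Fix a game, $k$ and $\eta$, and let $x=\omega_{<n}$. Let $E$ be the set of strings of length $n$ in which every word of length $k+1$ occurs as often as in $x$. Then $K(E)=O(\log n)$. Theorem~\ref{main} gives $A\subseteq E$ with $\log|A|\ge hn-o(n)$ and
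$$|\Loss(x,\xi)-H_n(Q)|\le\eta n+o(n).$$

Let $Y$ have distribution $Q$, and let $J$ be independent of it and uniform on $\{k,\dots,n-1\}$. Put $p=q_Q(Y_{<J})$. Let $\hat p$ be the conditional expectation of $p$ given only the word $Y_{J-k}\dots Y_{J-1}$. The law of $Y_{J-k}\dots Y_J$ is the empirical law of the $(k+1)$-words of $x$. Hence $\E\,\mathsf h(\hat p)\to h_k$ and $\E\,\Phi(\hat p)\to H_{1|k}$.

The chain rule gives $\log|A|\le k+(n-k)\E\,\mathsf h(p)$. By Pinsker's inequality,
$$\E(p-\hat p)^2\le\E\,\mathsf h(\hat p)-\E\,\mathsf h(p)\le h_k-h+o(1).$$
Also $H_n(Q)/n=\E\,\Phi(p)+o(1)$, and $\Phi$ is $1$-Lipschitz. It follows that
$$\limsup_n\bigl|\Loss(\omega_{<n},\xi)/n-H_{1|k}\bigr|\le\eta+\sqrt{h_k-h}.$$
Let $\eta\to0$ and $k\to\infty$.

(B) Assume the second condition. For $0<\epsilon<1/2$ and $\gamma\in[0,1]$, put $\gamma_1=\epsilon+(1-2\epsilon)\gamma$ and $\gamma_0=1-\gamma_1$. Consider, without rescaling it, the bounded loss
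$$\lambda(b,\gamma)=-(1-\epsilon)\log\gamma_b-\epsilon\log\gamma_{1-b}.$$
Its best response is $s(q)=q$, and $\Phi(q)=\mathsf h(\epsilon+(1-2\epsilon)q)\ge\mathsf h(q)$. So $H\ge h$. At each step this loss exceeds the log-loss by at most $\epsilon'=-\log(1-\epsilon)-\epsilon\log\epsilon$. By (\ref{norm}),
$$\Loss(\omega_{<n},\xi)\le hn+o(n)-\Leak(\omega_{<n},\xi)+\epsilon'n.$$
Thus $\limsup_n\Leak(\omega_{<n},\xi)/n\le\epsilon'$, and $\epsilon'\to0$ as $\epsilon\to0$.\qed
\end{proof}

\section{Normalization and Regret}

We now show that, in the worst case, the cost of normalization cannot be avoided by any choice of $M$. The bad sequence is obtained from a leftmost surviving path, as in the non-convergence argument of Hutter and Muchnik \cite{HM07}. Bauwens \cite{Bau14} used a game of enumerations to obtain a different linear gap, for online Kolmogorov complexity.

\begin{lemma}\label{lower}
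Fix a computable non-trivial game, a universal $M$, and an infinite decidable $B$ containing $0$. There are a sequence $\omega$ and constants $c,C>0$ such that, for all $n$,
$$\Loss(\omega_{<n},M^B)\ge\sum_{j<n}S_{\omega_j}(0)+cN_B(n)-C.$$
\end{lemma}

The sum on the right is the loss of the constant prediction $s(0)$. The sequence will consist of long runs of zeros separated by single ones. By placing mass in advance on one branch, we make the predictor expect a one that does not come. Almost all the ones that do come receive small forecasts, so that it gains little on them.

\begin{proof}
Write $\xi=M^B$. We have $S_0(q)\ge S_0(0)$ for all $q$, and non-triviality gives $S_0(1)>S_0(0)$. Choose rationals $a,\delta\in(0,1)$ such that $S_0(q)\ge S_0(0)+a$ for $q\ge1/(1+\delta)$. Let $g(q)=\max_{q'\le q}|S_1(q')-S_1(0)|$ for $q\le1$, and $g(q)=1$ for $1<q\le\infty$. Then $g(q)\to0$ as $q\to0$.

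For each $\rho=4^{-k}$, $k\ge1$, we construct a lower semicomputable semimeasure $\nu_k$, uniformly in $k$, that leaks only at lengths in $B$. Since $M$ dominates $\sum_k2^{-k}\nu_k$, for large $k$ we have $M\ge\rho\nu_k$, and hence
\begin{equation}\label{dom}
\xi\ge\rho\nu_k.
\end{equation}

\emph{Parameters.} Choose a rational $p\in(0,1/2)$ with $g(8p/\rho)<a\delta\rho/16$, and put $\epsilon=\delta\rho p/4$. Let $g_i=g(4/(\rho(i-1)))$, and choose $N\ge2$ with $\frac1N\sum_{i\le N}g_i<a\epsilon/4$. We use labels $1,\dots,2N+1$, with probabilities $\pi$ and rewards $r$ as follows, where $1\le i\le N$:
$$\begin{array}{llll}
\text{probes:}\quad&\pi(i)=\epsilon/N,&&r(i)=a-g_i,\\
\text{fillers:}&\pi(N+i)=(1-\epsilon-p)/N,&\quad&r(N+i)=-g_i,\\
\text{bait:}&\pi(2N+1)=p,&&r(2N+1)=-g(8p/\rho).
\end{array}$$
The mean reward exceeds $a\epsilon/2$. Extend $\pi$ to a product measure on label sequences. Call a label string $\sigma$ \emph{poor} if its total reward is less than $a\epsilon|\sigma|/4-J$. By Hoeffding's inequality, we can compute an integer $J$ such that the sequences with a poor prefix have measure less than $1/4$, and $(1-\epsilon)^J<1/4$.

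\emph{Coding.} Put $n_0=0$, and let $n_{h+1}$ be the least element of $B$ not below $n_h+3N+1$. During the construction, label strings may be \emph{funded}, \emph{marked} or \emph{killed}. A funded string $\sigma$ has a binary code $x_\sigma$ of length $n_{|\sigma|}$. The empty string is funded, with code $\Lambda$. When $\sigma i$ is first funded, put
$$y_{\sigma i}=\begin{cases}x_\sigma0^{2N-i}1&\text{if $i$ is a filler and $\sigma$ is marked,}\\ x_\sigma0^{3N+1-i}1&\text{otherwise,}\end{cases}$$
and obtain $x_{\sigma i}$ by padding $y_{\sigma i}$ with zeros. Let $v_\sigma=x_\sigma0^{N+1}$. The code of the bait begins with $x_\sigma0^N1$. The codes of the probes extend $v_\sigma$. Those of the fillers extend $v_\sigma$ exactly when $\sigma$ is unmarked.

Let $\nu_k(w)$ be the $\pi$-measure of the label sequences that have a funded prefix $\sigma$ with $w\sqsubseteq x_\sigma$. This is a semimeasure. It leaks only at lengths in $B$, because all the codes have such lengths.

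\emph{Construction.} At stage $t$, let $\alpha_t$ be the lexicographically least label sequence with no killed prefix. Go through its prefixes $\sigma i$ of length at most $t$, in increasing order of length, and do the following.
\begin{enumerate}
\item Fund $\sigma1,\dots,\sigma i$ and the bait $\sigma(2N+1)$.
\item If $\xi_t(y_{\sigma i})>4\pi(\sigma i)$, kill $\sigma i$.
\item If $i$ is a probe and $\xi_t(v_\sigma)>4\epsilon\pi(\sigma)$, mark $\sigma$ and kill $\sigma1,\dots,\sigma N$.
\item If $\sigma i$ has more than $J$ marked prefixes, or is seen within $t$ steps of computation to be poor, kill it.
\end{enumerate}
The sequences $\alpha_t$ move only to the right. So $\sigma$ cannot become marked after one of its fillers has been funded.

We check that $\alpha_t$ always exists. Step 2 removes a cylinder, with witness $y_{\sigma i}$. Step 3 removes a union of $N$ cylinders, with witness $v_\sigma$. Each removed set has measure less than a quarter of the $\xi$-value of its witness. Any two of these sets are nested or disjoint. Disjoint sets have incomparable witnesses; here we use that the fillers and the bait of a marked $\sigma$ avoid $v_\sigma$. Summing over the maximal sets shows that steps 2 and 3 remove measure at most $1/4$.

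A sequence that step 3 does not remove takes a non-probe after each marked prefix. Among these sequences, those with more than $J$ marked prefixes have measure at most $(1-\epsilon)^J<1/4$. Poor prefixes account for less than another $1/4$. So some sequence survives at every stage.

\emph{The regret.} Fix $k$ satisfying (\ref{dom}). The $\alpha_t$ converge to a sequence $\alpha$, no prefix of which is ever killed. Let $\omega$ be the union of the codes of its prefixes. For $\sigma i\sqsubseteq\alpha$, we bound the regret against $s(0)$ between $x_\sigma$ and $x_{\sigma i}$.

Every zero contributes a nonnegative amount. If $i$ is a probe, then
$$\xi(v_\sigma)\le4\epsilon\pi(\sigma)=\delta\rho p\,\pi(\sigma)\le\delta\,\xi(x_\sigma0^N1),$$
since the bait is funded. The forecast at $x_\sigma0^N$ is then at least $1/(1+\delta)$, and the zero that follows contributes at least $a$.

There is a single one, and its forecast is at most $\xi(u1)/\xi(u0)$, where $u1=y_{\sigma i}$. The numerator is at most $4\pi(\sigma i)$. Suppose that $i$ is the $j$th probe or the $j$th filler. The preceding $j-1$ labels of the same kind are funded, and their codes extend $u0$. So the forecast is at most $4/(\rho(j-1))$, and the one contributes at least $-g_j$. If $i$ is the bait and $\sigma$ is unmarked, the codes of all probes and fillers extend $u0$. The forecast is then at most $4p/(\rho(1-p))\le8p/\rho$.

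Thus this stretch contributes at least $r(i)$ if $\sigma$ is unmarked, and at least $r(i)-1$ otherwise. At most $J$ prefixes of $\alpha$ are marked, and none is poor. For $n_h\le n<n_{h+1}$, the regret on $\omega_{<n}$ is therefore at least $a\epsilon h/4-2J-1$. Each interval $[n_j,n_{j+1})$ contains at most $3N+1$ elements of $B$, so $N_B(n)\le(3N+1)(h+1)$. The lemma follows.\qed
\end{proof}

\begin{theorem}\label{density}
Let $M$ be any universal semimeasure, and let $B$ be an infinite decidable set containing $0$.
\begin{enumerate}
\item If $N_B(n)=o(n)$, then $M^B$ is asymptotically optimal in every bounded strongly regular game. In each such game, its loss rate on every typical sequence of a stationary source is the generalized entropy.
\item Otherwise, for every such game that is computable and non-trivial, there is a sequence on which the regret of $M^B$ against a constant prediction has positive upper rate. For $B=\N$, that is, for $M$ itself, the lower rate is positive.
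\end{enumerate}
\end{theorem}
\begin{proof}
The first part follows from (\ref{MB}), Corollary~\ref{regret} and Theorem~\ref{smb}. The second follows from Lemma~\ref{lower}.\qed
\end{proof}

Universality up to a constant factor is therefore incompatible with asymptotic optimality in these games. Our last theorem shows that any computable unbounded relaxation removes the conflict.

\begin{theorem}\label{price}
Let $f:\N\to\N$ be computable and nondecreasing. Consider the lower semicomputable semimeasures $\xi$ with $\xi(x)\ge2^{-f(|x|)-O(1)}M(x)$.
\begin{enumerate}
\item If $f$ is bounded, none of them is asymptotically optimal in any computable non-trivial bounded strongly regular game.
\item If $f$ is unbounded, one of them is asymptotically optimal in all bounded strongly regular games.
\end{enumerate}
\end{theorem}
\begin{proof}
(A) If $f$ is bounded, then $\xi$ is universal. Apply Lemma~\ref{lower} to it with $B=\N$. In a computable game, the loss of $s(0)$ is a superloss process.

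(B) Let $f$ be unbounded. Put $n_0=0$ and $n_{k+1}=n_k+m_k$, where $m_k=1+\lfloor\min\{k,f(n_k)\}/4\rfloor$. Then $m_k\to\infty$, and both $k$ and $m_k$ are $o(n_k)$. Let $B=\{n_k:k\in\N\}$ and $\theta_k=e^{-m_k}m_k^{-2}$, so that $\theta_k\ge16^{-m_k}\ge2^{-f(n_k)-4}$. Define $\xi(\Lambda)=M(\Lambda)$ and
$$\xi(u)=(1-\theta_k)M^B(u)+\theta_kM(u)\qquad(n_k<|u|\le n_{k+1}).$$
This is a lower semicomputable semimeasure, equal to $M$ at lengths in $B$, and it satisfies the required inequality. Since $\xi\ge M^B$, we have $d(x,\xi)=O(1)$. By Corollary~\ref{regret}, it remains to show that $\Leak(x,\xi)=o(|x|)$ uniformly in $x$.

Call $u$ \emph{thin} if $n_k<|u|<n_{k+1}$ and $M^B(u)<m_k\theta_kM(u)$. At any other $u$ in this range, $\ell_\xi(u)\le\theta_kM(u)/M^B(u)\le1/m_k$. So a block of $x$ with no thin prefix contributes at most $2$ to the leak. For $|x|\in B$, let $Z(x)$ be the total length of the other blocks. Define thinness at stage $t$, and $Z_t(x)$, in the same way from $M_t$. We claim that
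\begin{equation}\label{thin}
\sum_{|x|=n_k}\sup_tM_t(x)e^{Z_t(x)}\le2^k.
\end{equation}

For $|w|=n_i$, let $V_w(\tau)$ be this sum restricted to $x\sqsupseteq w$ and $t\le\tau$, counting only the blocks after $w$. We show that $V_w(\tau)\le2^{k-i}M_\tau(w)$ by downward induction on $i$. The case $i=k$ is clear.

For $v\sqsupseteq w$ of length $n_{i+1}$, let $\tau_v$ be the last stage up to $\tau$ at which some string between $w$ and $v$ is thin. Omitting the terms for which there is no such stage, we have
$$V_w(\tau)\le\sum_v\bigl(V_v(\tau)+e^{m_i}V_v(\tau_v)\bigr).$$
Assign each $v$ to a string $u$ that witnesses $\tau_v$. Consider the last stage up to $\tau$ at which $u$ is thin. It shows that the values $M_{\tau_v}(v)$ assigned to $u$ sum to at most $m_i\theta_iM_\tau(u)$. The strings $u$ have fewer than $m_i$ possible lengths, so
$$\sum_vM_{\tau_v}(v)\le m_i^2\theta_iM_\tau(w)=e^{-m_i}M_\tau(w).$$
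This completes the induction and proves (\ref{thin}).

The summand in (\ref{thin}) is lower semicomputable. It is at least $M(x)e^{Z(x)}$, because a thin string is thin at all large stages. The coding theorem gives
$$K(x)\le-\log M(x)-Z(x)+k+O(\log(k+2)).$$
Since $-\log M(x)\le K(x)+O(1)$, we get $Z(x)=O(k+1)$. Every string with length between $n_k$ and $n_{k+1}$ therefore has leak $O(k+m_k)=o(n_k)$.\qed
\end{proof}

\begin{thebibliography}{99}

\bibitem{Alg94}
P.~H. Algoet.
\newblock The strong law of large numbers for sequential decisions under uncertainty.
\newblock {\em IEEE Transactions on Information Theory}, 40:609--633, 1994.

\bibitem{Bau14}
B.~Bauwens.
\newblock Asymmetry of the Kolmogorov complexity of online predicting odd and even bits.
\newblock In {\em STACS}, 2014. arXiv:1307.4007.

\bibitem{BK26}
B.~Bauwens and G.~Kuznetsov.
\newblock Solomonoff induction of selected bits and online classification.
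\newblock arXiv:2610.18632, 2026.

\bibitem{Bru83}
A.~A. Brudno.
\newblock Entropy and the complexity of the trajectories of a dynamical system.
\newblock {\em Transactions of the Moscow Mathematical Society}, 2:127--151, 1983.

\bibitem{CBL06}
N.~Cesa-Bianchi and G.~Lugosi.
\newblock {\em Prediction, Learning, and Games}.
\newblock Cambridge University Press, 2006.

\bibitem{DS22}
{\L}.~D\c{e}bowski and T.~Steifer.
\newblock Universal coding and prediction on ergodic random points.
\newblock {\em Bulletin of Symbolic Logic}, 28, 2022.

\bibitem{EHS26}
A.~Ebtekar, M.~Hutter, and D.~J. Sutherland.
\newblock Understanding generalization requires universal induction.
\newblock arXiv:2609.34458, 2026.

\bibitem{GN12}
M.~Ghosh and S.~Nandakumar.
\newblock Predictive complexity and generalized entropy rate of stationary ergodic processes.
\newblock arXiv:1205.2996, 2012.

\bibitem{HRSV00}
D.~Hammer, A.~Romashchenko, A.~Shen, and N.~Vereshchagin.
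\newblock Inequalities for Shannon entropy and Kolmogorov complexity.
\newblock {\em Journal of Computer and System Sciences}, 60:442--464, 2000.

\bibitem{Hoc09}
M.~Hochman.
\newblock Upcrossing inequalities for stationary sequences and applications.
\newblock {\em Annals of Probability}, 37:2135--2149, 2009.

\bibitem{Hoy12}
M.~Hoyrup.
\newblock The dimension of ergodic random sequences.
\newblock In {\em STACS}, 2012.

\bibitem{Hut03}
M.~Hutter.
\newblock Optimality of universal Bayesian sequence prediction for general loss and alphabet.
\newblock {\em Journal of Machine Learning Research}, 4:971--1000, 2003.

\bibitem{HM07}
M.~Hutter and An.~Muchnik.
\newblock On semimeasures predicting Martin-L\"of random sequences.
\newblock {\em Theoretical Computer Science}, 382:247--261, 2007.

\bibitem{KLST23}
R.~Kleinberg, R.~Paes Leme, J.~Schneider, and Y.~Teng.
\newblock U-calibration: forecasting for an unknown agent.
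\newblock In {\em COLT}, 2023.

\bibitem{LH15}
T.~Lattimore and M.~Hutter.
\newblock On Martin-L\"of (non-)convergence of Solomonoff's universal mixture.
\newblock {\em Theoretical Computer Science}, 588:2--15, 2015.

\bibitem{LHG11}
T.~Lattimore, M.~Hutter, and V.~Gavane.
\newblock Universal prediction of selected bits.
\newblock In {\em ALT}, 2011. arXiv:1107.5531.

\bibitem{Les26}
A.~Leshem.
\newblock Universal individual-sequence prediction with a primitive-recursive superpredictor.
\newblock arXiv:2607.25712, 2026.

\bibitem{LV19}
M.~Li and P.~Vit\'anyi.
\newblock {\em An Introduction to Kolmogorov Complexity and Its Applications}.
\newblock Springer, 4th edition, 2019.

\bibitem{Sol78}
R.~J. Solomonoff.
\newblock Complexity-based induction systems: comparisons and convergence theorems.
\newblock {\em IEEE Transactions on Information Theory}, 24:422--432, 1978.

\bibitem{Vov15}
V.~Vovk.
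\newblock The fundamental nature of the log loss function.
\newblock arXiv:1502.06254, 2015.

\bibitem{VW98}
V.~Vovk and C.~Watkins.
\newblock Universal portfolio selection.
\newblock In {\em COLT}, pages 12--23, 1998.

\bibitem{Vyu98}
V.~V. V'yugin.
\newblock Ergodic theorems for individual random sequences.
\newblock {\em Theoretical Computer Science}, 207:343--361, 1998.

\end{thebibliography}

\end{document}
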